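# A Sharp Lower Bound for Deterministic Gradient Stepsize Rules on Symmetric Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract** Barzilai–Borwein-like gradient methods can be applied to symmetric indefinite systems once the stepsize is allowed to change sign. On linear systems with condition number $\kappa$, suitable stepsizes reduce the residual by a factor $\varepsilon$ in $O(\kappa\log(1/\varepsilon))$ iterations. We show that this acceleration is entirely lost on nonlinear systems with a uniformly nonsingular symmetric Jacobian. For large $\kappa$ and small $\varepsilon$, every deterministic stepsize rule without trial points needs $\Omega(\kappa^2\log(1/\varepsilon))$ iterations on some smooth system of sufficiently high dimension. The rule may be adaptive and may use all derivatives at all past iterates. The bound is attained, up to a constant, by a stepsize of fixed modulus and alternating sign. It holds even on a class of systems that Newton's method solves exactly in two steps.

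**Keywords** Symmetric nonlinear system • Barzilai and Borwein gradient method • Negative stepsize • Lower complexity bound • Condition number

## 1 Introduction

Consider the symmetric system of equations

$$g(x):=\nabla f(x)=0,\qquad x\in R^n. \tag{1}$$

We write $f\in\mathcal S(\mu,L)$ if $f$ is $C^\infty$ and, at every point, all eigenvalues of $\nabla^2f$ have moduli in $[\mu,L]$, where $\mu>0$. Their signs are unrestricted, and $\kappa=L/\mu$ is the condition number. The gradient method for (1) is

$$x_{k+1}=x_k-\alpha_kg_k,\qquad g_k=g(x_k),\quad \alpha_k\in R. \tag{2}$$

Let $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Dai, Al-Baali and Yang [5] studied the geometric mean $\|s_{k-1}\|/\|y_{k-1}\|$ of the two stepsizes of Barzilai and Borwein (BB) [4]. For indefinite linear systems they proposed

$$\alpha_k=\operatorname{sign}(s_{k-1}^Ty_{k-1})\,\frac{\|s_{k-1}\|}{\|y_{k-1}\|}. \tag{3}$$

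In [5, Section 3.2] they asked whether more efficient stepsizes exist for symmetric linear systems. They also asked whether (3) can improve the residual method of La Cruz et al. [8] for nonlinear systems. The class $\mathcal S(\mu,L)$ is a natural place to put these two questions together. By Hadamard's global inverse theorem, $g$ is a diffeomorphism and

$$\mu\|x-x'\|\le\|g(x)-g(x')\|\le L\|x-x'\|. \tag{4}$$

Hence (1) has a unique solution, and the modulus of (3) lies in $[1/L,1/\mu]$, just as in the linear case.

For linear systems, the choice of stepsizes matters a great deal. The choice $\alpha_k=(-1)^k/(2L)$ needs order $\kappa^2\log(1/\varepsilon)$ iterations. On the other hand, let $\theta_1,\dots,\theta_k$ be the Chebyshev nodes of $[\mu^2,L^2]$. The $2k$ stepsizes $\pm\theta_j^{-1/2}$ multiply the residual norm by at most $2((\kappa-1)/(\kappa+1))^k$. This gives the order $\kappa\log(1/\varepsilon)$, which is optimal even among Krylov methods (see de Boor and Rice [6] and Shugart and Altschuler [11]). For nonlinear systems, the alternation of descent and ascent steps was recently analyzed by Su, Zhang and Zhao [12]. We know of no published lower bound for (2) on $\mathcal S(\mu,L)$ beyond the one inherited from linear systems.

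In convex minimization, part of the Chebyshev acceleration survives nonlinearity, as the silver stepsizes of Altschuler and Parrilo [2] show. Lower bounds for predetermined schedules in that setting were given by Ma and Chen [9] and, in sharp form, by Jeong and Hong [7]. They do not cover adaptive rules such as (3), and adaptive rules can do better on smooth convex problems [1].

The purpose of this paper is to show that no acceleration survives for (1), even with adaptivity. By a *stepsize rule* we mean a deterministic map that computes $\alpha_k\in R$ from $\mu$, $L$, the points $x_1,\dots,x_k$ and the germs of $f$ at these points. Thus it may use all derivatives there, but it does not evaluate $f$ at trial points. The BB stepsizes, the stepsize (3), their truncated, cyclic and retarded variants, and all fixed schedules are stepsize rules. For every rule, every sufficiently large $\kappa$ and every $N$, we construct a system and a starting point with

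$$\|g_k\|\ge c\,\exp(-Ck/\kappa^2)\,\|g_1\|,\qquad 1\le k\le N. \tag{5}$$

Here $c$ and $C$ are absolute constants, and the dimension is polynomial in $N$ and $\log\kappa$.

Our examples lie in the subclass $\mathcal K(\mu,L)\subset\mathcal S(\mu,L)$ of functions

$$f(x)=\tfrac12x^TAx+h(Bx),\qquad BA^{-1}B^T=0, \tag{6}$$

where $A$ is symmetric and nonsingular. A typical function of this form is the Lagrangian $h(u)+p^TDu$ with $D$ square and nonsingular. Newton's method solves every such system in two steps. The bound (5) therefore comes from the restriction to gradient directions.

Two ideas are borrowed. The function is built in response to the method, as in the resisting oracles of Nemirovsky and Yudin [10]. It changes the gradient direction after selected long steps, as do the hard functions in [9].

The paper is arranged as follows. Section 2.1 gives some estimates for real-rooted polynomials, Section 2.2 describes the construction, and Section 2.3 proves (5). Section 3.1 shows that (5) is sharp and that Newton-type methods escape it. Its scope is discussed in Section 3.2, and Section 4 concludes.

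## 2 A Lower Bound for Method (2)

Throughout, $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless a dependence is stated.

### 2.1 Some Basic Estimates for Residual Polynomials

Let $E=[-3,-2]\cup[2,3]$ carry the uniform probability measure, and define the seminorm

$$[Q]=\min_{d\in R}\|Q-d\|_{L^2(E)}.$$

Let $\mathcal P$ be the set of finite products $P(t)=\prod(1-at)$ with real coefficients $a$. A factor is *large* if $|a|>1/8$. We put

$$\ell(P)=\sum\min\{64a^2,1\},\qquad \beta(P)=\sum_{|a|\le1/8}a,\qquad \Lambda(P)=\prod\max\{1,|a|\},$$

$$M(P)=\Lambda(P)e^{2|\beta(P)|}\ge1,\qquad M_*(P)=2^{-\ell(P)/4}M(P).$$

On $E$, away from the zeros of $P$, we have

$$K_P(t):=-(\log|P|)''(t)=\sum_{a\ne0}(t-1/a)^{-2}\ge\ell(P)/121. \tag{7}$$

Suppose that $P$ has at most one large factor. In a half of $E$ on which $\beta(P)t\le0$, one of the two end quarters has distance at least $1/4$ from all zeros of $P$. Call it $J_P$. Since $-x-x^2\le\log(1-x)\le-x$ for $|x|\le1/2$, we get

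$$\max_E|P|\le4M(P)^{3/2},\qquad \min_{J_P}|P|\ge cM_*(P). \tag{8}$$

**Lemma 2.1** *Let $P\in\mathcal P$, $P\not\equiv1$, have at most $T$ large factors. Let $d\ne0$, and let $J\subset E$ be an interval of length at least $\eta>0$. There is an interval $J'\subset J$ of length at least $c$ on which $P$ has no zero and $u=\log|P/d|$ satisfies*

$$0<|u'|+|u''|\le C|u|. \tag{9}$$

*On $J'$ we have, with a fixed choice of sign,*

$$\log|P-d|=\log\max\{|P|,|d|\}+\delta,\qquad \delta=\log(1\pm e^{-|u|}),\qquad|\delta''|\le C, \tag{10}$$

*and the same term attains the maximum throughout $J'$. The constants depend only on $T$ and $\eta$.*

*Proof.* Cut $J$ into $\lfloor T\rfloor+1$ equal parts. One of them has no zero of $P$ in its interior. On its middle third $J_0$, each term of (7) varies by a factor of at most 4. Hence $K\le-u''\le4K$ on $J_0$ for some $K>0$.

On $J_0$, the function $u$ has at most two zeros and $u'$ has at most one. So one of the four quarters of $J_0$ has none of them in its interior, and $|u|$ and $|u'|$ are monotone on that quarter. Let $J'$ be its middle third and $\eta'$ the length of $J'$. For $t\in J'$, let $I$ be the interval of length $\eta'$ with endpoint $t$, on the side where $|u|$ is smaller. Then

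$$|u(t)|\ge\int_I|u'|\ge\tfrac12K\eta'^2,\qquad |u'(t)|\le\frac1{\eta'}\int_I|u'|+4K\eta'.$$

This proves (9). In particular $u$ has no zero on $J'$. Finally,

$$|\delta''|\le\frac{|u''|}{e^{|u|}-1}+\frac{e^{|u|}u'^2}{(e^{|u|}-1)^2}\le C$$

by (9). □

**Lemma 2.2** *Let $U$ and $V$ be polynomials without zeros on an open interval of length $\eta$, on which $(\log|U/V|)''\le-1/(2\eta^2)$. Then $|U-V|\ge c\max\{|U|,|V|\}$ on a subset of length at least $\eta/2$.*

*Proof.* Let $\psi=\log|U/V|$. If $|\psi|\le1/300$ on more than half of the interval, this set contains three points with gaps at least $\eta/5$. At the middle point, $\psi$ exceeds its chord by at least $(\eta/5)^2/(4\eta^2)=1/100$, which is impossible. □

The next two lemmas say that gradient steps cannot be undone, even up to an additive constant. The first treats runs with bounded $\ell$, and the second treats runs with large $\ell$.

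**Lemma 2.3** *Let $P,G\in\mathcal P$, where $P$ has at most one large factor and $\ell(G)\le T$. Then, with $c$ depending only on $T$,*

$$[PG-P]\ge c\min\{\ell(G),1\}\,M_*(P).$$

*Proof.* We may assume $G\not\equiv1$. Put $X=P(G-1)$ and $Y=\min\{\ell(G),1\}M_*(P)$. Apply Lemma 2.1 to $G$, with $d=1$ and $J=J_P$. By (7)–(10), on $J'$ we have

$$|X|\ge cY,\qquad(\log|X|)''\le-\ell(P)/121+C.$$

If $\ell(P)$ exceeds a suitable constant $T_1=T_1(T)$, Lemma 2.2 gives $|X-d|\ge cY$ on half of $J'$ for each $d\neq0$. The same is clear for $d=0$, so the assertion holds in this case.

Now suppose that $[X]/Y\to0$ along a sequence of pairs with $\ell(P)\le T_1$. We pass to subsequences freely. Since $\|X\|_{L^2(E)}\ge cY$, the mean $d$ of $X$ satisfies $|d|\ge cY$. Hence $X/d\to1$ almost everywhere on $E$.

Consider the functions $Pe^{\beta(P)t}/\Lambda(P)$ and $Ge^{\beta(G)t}/\Lambda(G)$ on the complex disc $|t|<4$. They converge locally uniformly to analytic functions that are not identically zero. Indeed, the normalized large factors are boundedly many and tend to nonzero affine functions, while each other factor satisfies $|\log((1-at)e^{at})|\le16a^2$.

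We shall use the following observation. Suppose that $F_\nu\to F\not\equiv0$ locally uniformly on the disc, and that $c_\nu e^{-b_\nu t}F_\nu(t)\to1$ almost everywhere on an interval, with $b_\nu,c_\nu$ real. Evaluation at two points shows that $b_\nu$ and $c_\nu$ converge. By the identity theorem, the limit is then 1 on the whole disc.

*Case 1: $|\beta(G)|\to\infty$.* On one half of $E$ we have $|G|\to\infty$, and hence $PG/d\to1$, almost everywhere. By the observation, $PG/d\to1$ on the disc, and $t=0$ gives $d\to1$. Then $P=PG-X\to0$ almost everywhere on $E$, which contradicts (8).

*Case 2: $\beta(G)$ converges.* There are scalars $\sigma$ such that $(G-1)/\sigma$ has a nonzero analytic limit on the disc.

- If $\Lambda(G)\to\infty$, take $\sigma=\Lambda(G)$.
- If $G$ tends to a limit other than 1, take $\sigma=1$.
- If $G\to1$, then $\sum a=-G'(0)$ and $\sum a^2=G'(0)^2-G''(0)$ tend to zero. With $\sigma=|\sum a|+\sum a^2$, we have $G-1=-t\sum a-\frac12t^2\sum a^2+o(\sigma)$.

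The observation now gives $X/d\to1$ on the disc, which contradicts $X(0)=0$. □

**Lemma 2.4** *There is an absolute integer $T_0\ge1$ with the following property. Let $P,G\in\mathcal P$, where $P$ has at most one large factor and $\ell(G)\ge T_0$.*

*(i) If $PG$ has at most one large factor, then $[PG-P]\ge cM_*(PG)$.*

*(ii) If $\max\{\ell(P),|\beta(P)|\}\ge1$, then $[PG-P]\ge cM_*(P)$.*

*(iii) If in (ii) also $\ell(P)\le8$, and $R\in\mathcal P$, $R\not\equiv1$, has at most two large factors, then $[(R-1)G-P]\ge cM_*(P)$.*

*Proof.* Fix $d\in R$ and put $V=P+d$. Let $U=PG$ in (i) and (ii), and $U=(R-1)G$ in (iii). We must bound $\|U-V\|_{L^2(E)}$ from below. The case $V\equiv0$ occurs only in (i), where (8) settles it.

Start from $J=J_{PG}$ in (i), and from $J=J_P$ otherwise. If $d\ne0$ and $P\not\equiv1$, shrink $J$ by Lemma 2.1 applied to $P$ and $-d$. In (iii), shrink it again by Lemma 2.1 applied to $R$ and 1. The final interval $J$ has length at least $c$.

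In (i), we have $|U|\ge cM_*(PG)$ on $J$. In (ii) and (iii), we claim that $|V|\ge c|P|\ge cM_*(P)$ on $J$. This is clear if $d=0$, so let $u=\log|P/d|$. If $\ell(P)\ge1$, then $|u''|\ge1/121$. Otherwise $P$ has no large factor, $|\beta(P)|\ge1$, and $|u'+\beta(P)|\le5\sum a^2<1/2$. In both cases (9) gives $|u|\ge c$, and the claim follows from (10).

By (10), away from the zeros of $G$,

$$(\log|U/V|)''\le-K_G+C_0\quad\text{on }J,$$

with $C_0$ absolute. In (i) and (ii), the contribution of $\log|P|$ either cancels or is negative. In (iii) it is bounded, because $K_P\le C$ on $J_P$ when $\ell(P)\le8$.

By (7), we can choose $T_0$ so that $K_G\ge\max\{2C_0,|J|^{-2}\}$. The zeros of $G$ cut $J$ into subintervals. On one of length $\eta$ we have $K_G\ge\eta^{-2}$, since either it is all of $J$ or one of its endpoints is a zero of $G$. Lemma 2.2 applies to each subinterval. Thus $|U-V|\ge c\max\{|U|,|V|\}$ on half of $J$. □

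### 2.2 Construction of the Hard Systems

For a function of the form (6), direct multiplication gives

$$(\nabla^2f)^{-1}=A^{-1}-A^{-1}B^T(\nabla^2h)BA^{-1},\qquad Bx=BA^{-1}g(x). \tag{11}$$

So every $h$ with bounded Hessian gives a uniformly nonsingular system. We shall obtain $h$ from the following lemma.

**Lemma 2.5** *Let $z_k$ and $w_k$ be finitely many vectors such that, for all $i<k$,*

$$\|w_k-w_i\|\le K\|z_k-z_i\|,\qquad|(w_k-w_i)^Tz_i|\le K\|z_k-z_i\|^2. \tag{12}$$

*Then there is a $C^\infty$ function $h$ with $\|\nabla^2h\|\le7K$ that equals $w_k^Tz$ near each $z_k$.*

*Proof.* We use the extension theorem of Wells [13] (see [3, Theorem 3.4]). Suppose that values $h(z)$ and vectors $w(z)$ are given on an arbitrary subset of a Euclidean space, and that all pairs satisfy

$$\big|h(z')-h(z)-\tfrac12(w(z)+w(z'))^T(z'-z)\big|\le\tfrac{K'}4\|z'-z\|^2-\tfrac1{4K'}\|w(z')-w(z)\|^2.$$

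Then $h$ extends to a $C^1$ function whose gradient is $K'$-Lipschitz and extends $w$.

Take $K'=7K$, and prescribe $h(z)=w_k^Tz$ and $w(z)=w_k$ on a small ball around each $z_k$. For two such balls, the left side equals $\frac12|(w_k-w_i)^T(z+z')|$. If $w_k=w_i$, the condition is trivial. Otherwise $z_k\ne z_i$, and the condition holds strictly at the centers because $\frac32<\frac74-\frac1{28}$. Hence it holds on small enough balls. Convolving the extension with an even mollifier of still smaller support gives $h$. □

Fix integers $m,N\ge1$ and put

$$W=4^m,\qquad\gamma(\tau)=\min\{\tau,W/\tau\}^{1/2},\qquad\lambda_p=2^{-p}/8,\qquad\omega_p=\gamma(4^p)^{1/2}\quad(0\le p\le m).$$

The system will consist of many blocks of two kinds. *Anchors* have only eigenvalues of order $2^{-m}$, and they keep the residual large. Steps with $|\alpha|<1$ need order $W$ iterations to reduce them. Longer steps move the iterate away from all earlier ones, which lets us insert a gradient into a fresh *probe* block. The probes amplify one another until there is room to insert fresh anchors. Old anchors are switched off so that the insertions do not accumulate.

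**The matrices.** Take the $(N+1)$-point Gauss rule on each half of $E$, with nodes $t_a$ and positive weights $\pi_a$ of total sum 1. Let $Z=\operatorname{diag}(t_a)$ and $e=(\sqrt{\pi_a})$. For each *level* $p$, define

$$H_p=\lambda_pZ,\qquad v_p=\sqrt{\omega_p}\,|H_p|^{1/2}e,\qquad D_p=\sqrt{\omega_p}\,(I-ee^T)H_p|H_p|^{-1/2}.$$

A probe uses all levels $0,\dots,m$, and an anchor uses level $m$ only. In either case let $H$ and $D$ be block diagonal over the levels used, and let $v$ be the concatenation of the $v_p$. The matrices of the block are

$$\begin{pmatrix}H&0\\0&-H\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}v^T&0\\D&D\end{pmatrix}.$$

Let $A$ and $B$ be their direct sums over the probes $j=1,\dots,N$ and the anchors $(q,s)$ with $0\le q,s\le N+1$. We call $z=Bx$ the *output*. The first output entry of a block is its *port*.

Suppose that the gradient in a block is $(Q_p(Z)v_p)_p$ in the first half and zero in the second, with $\deg Q_p\le N$. By (11) and the exactness of the Gauss rule,

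$$\text{port}=\sum_p\omega_p\sum_a\pi_a\operatorname{sign}(t_a)Q_p(t_a),\qquad\|\text{other entries}\|^2=\sum_p\omega_p^2[Q_p]^2. \tag{13}$$

The same calculation with $Q_p=1$ shows that $v^TH^{-1}v=0$ and $DH^{-1}v=0$. Hence $BA^{-1}B^T=0$, as (6) requires. Since $\sum\omega_p\lambda_p\le C$ and $\sum\omega_p/\lambda_p\le C2^m$, we also have

$$\|A\|+\|B\|^2\le C,\qquad\|A^{-1}\|+\|BA^{-1}\|^2\le C2^m. \tag{14}$$

**The rounds.** We add an artificial step $\alpha_0=2^m$ before the steps chosen by the rule. Put

$$d_k=\min\{\alpha_{k-1}^2,W\},\qquad\tau_{jk}=d_{j+1}+\dots+d_k.$$

Round $r$ consists of the indices $k_r<k\le k_{r+1}$. Some round numbers will be *marked*. We set $\rho_0=1$, and for $r\ge1$ we set $\rho_r=\rho_{r-1}$ if $r$ is marked and $\rho_r=\rho_{r-1}/4$ otherwise. To begin, $k_0=0$ and $k_1=1$, the number 0 is marked, and 1 is not.

In round $r\ge1$, an index $k$ is *active* if $d_k\ge1$ and $\tau_{k_rk}\ge W$. All other indices, including $k=1$, have $\xi_k=0$. For active $k$ we define $\xi_k>0$ by

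$$\xi_k^2=\Gamma\gamma(d_k)\max\Big\{\rho_r^2\Big(\frac{d_k}W\Big)^3,\ \max_{k_r<j<k}\xi_j^2\Big(\frac{d_k}{\tau_{jk}}\Big)^3\Big\},\qquad\Gamma=10^{23}. \tag{15}$$

The round ends at the first $k$ for which one of the following holds:

- $k$ is active and $\xi_k\ge\rho_r(W/d_k)^3$. Then $r+1$ is marked.
- The first condition fails and $\tau_{k_rk}\ge3W$. Then $r+1$ is not marked.

If the end of a round is not reached by time $N$, it is taken to be $\infty$, as are all later ends. An index $k\ge2$ with $d_k=W$ always satisfies the first condition. Hence

$$W\le\tau_{k_rk_{r+1}}<4W\text{ for completed rounds};\qquad \alpha_{k-1}^2>W\ \Rightarrow\ k=k_r\text{ with }r\text{ marked}. \tag{16}$$

**The function.** We take $h=h_0+\sum_{r\ge1}h_r$, and specify its germ at $z_k=Bx_k$ when $x_k$ is reached.

For marked $q$, the anchors $(q,s)$ are switched *on* at time $k_q$. If $q+1$ and $q+2$ are both marked, they are switched *off* at time $k_{q+2}$. Otherwise they stay on. Near $z_k$ we prescribe $h_0(z)=w_k^Tz$. Here $w_k$ has the entry $2^{-s}\rho_q$ at the port of each anchor $(q,s)$ that is on at time $k$, and zeros elsewhere.

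For $r\ge1$, *group* $r$ consists of the probes of round $r$ and the anchor $(q,r-q+1)$, where $q$ is the last marked number not exceeding $r$. The groups are disjoint, and $h_r$ depends only on the outputs of group $r$. For $k<k_{r+2}$ we prescribe, near $z_k$,

$$h_r(z)=\sum_{j\text{ in round }r,\ j\le k}\xi_j\cdot(\text{port of probe }j). \tag{17}$$

At time $k_{r+2}$, or after time $N$ if that comes first, we fix $h_r$ globally by Lemma 2.5. From then on we use its actual germs. The function $h_0$ is fixed after time $N$. Lemmas 2.7 and 2.8 will show that these extensions exist.

The starting point is $x_1=-\alpha_0B^Tw_0$. This amounts to one step from $x_0=0$ with the formal gradient $B^Tw_0$, and nothing is interpolated at $x_0$. The germ at $x_k$ is determined before $\alpha_k$ is chosen, so the process is well defined for every rule.

**The gradients.** A block is *controlled* at time $k$ unless it belongs to a group $r$ with $k\ge k_{r+2}$. In particular, the anchors $(q,0)$ are always controlled. Put

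$$P^{(p)}_{jk}(t)=\prod_{l=j}^{k-1}(1-\alpha_l\lambda_pt),\qquad P_{jk}=P^{(m)}_{jk}.$$

Then $\ell(P_{jk})=\tau_{jk}/W$, and the large factors of $P_{jk}$ are those with $\alpha_l^2>W$. We have

$$g_{k+1}=(I-\alpha_kA)g_k+B^T(\nabla h(z_{k+1})-\nabla h(z_k)).$$

Therefore the gradient of a controlled block has the form assumed in (13). Its polynomials vanish before its insertion time, which is $j$ for probe $j$ and $k_q$ for anchor $(q,s)$. From that time on they are

$$\begin{cases}\xi_jP^{(p)}_{jk}&\text{for probe }j,\\ 2^{-s}\rho_qP_{k_qk}&\text{for anchor }(q,s)\text{ while it is on},\\ 2^{-s}\rho_q(P_{k_qk}-P_{k_{q+2}k})&\text{after it is switched off}.\end{cases} \tag{18}$$

Since $[\cdot]$ ignores constants, the output of a block before its insertion equals its output at the insertion time, namely zero.

### 2.3 Proof of the Lower Bound

**Lemma 2.6** *If round $r\ge1$ is completed and $r+1$ is not marked, then the round has more than $W$ iterations.*

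*Proof.* Suppose that it has at most $W$ iterations. The numbers $d_k$ of the round sum to at least $3W$. Those with $\tau_{k_rk}<W$ contribute at most $W$, and so do those with $d_k<1$. Hence the active indices contribute at least $W$.

Write $\gamma_p=\gamma(4^p)=2^{\min\{p,m-p\}}$. Since $\sum_p\gamma_p^{-1/3}<10$, there is a $p$ for which the active indices $l_1<\dots<l_\nu$ with $4^p\le d_k<4^{p+1}$ satisfy

$$40\nu\ge(W/4^p)\gamma_p^{-1/3}\ge(W/4^p)^{5/6}.$$

For these indices $\gamma(d_k)\ge\gamma_p/2$. The $\nu$ numbers $W,\tau_{l_1l_2},\dots,\tau_{l_{\nu-1}l_\nu}$ sum to at most $5W$. Applying (15) along this chain and using the inequality of arithmetic and geometric means, we get

$$\frac{\xi_{l_\nu}^2}{\rho_r^2}\ge\Big[\frac{\Gamma\gamma_p}2\Big(\frac{4^p\nu}{5W}\Big)^3\Big]^\nu\ge\Big[\frac{\Gamma}{2\cdot200^3}\Big]^\nu\ge80^{8\nu}\ge(40\nu)^8\ge\Big(\frac W{d_{l_\nu}}\Big)^6.$$

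So $r+1$ is marked, a contradiction. □

**Lemma 2.7** *Let $r\ge1$, $1\le i<k\le N$ and $k<k_{r+2}$. Let $\Delta$ be the norm of the part of $z_k-z_i$ that belongs to group $r$. Then*

$$\sum_{j\text{ in round }r,\ i<j\le k}\xi_j^2\le C\Delta^2. \tag{19}$$

*Consequently $h_r$ exists, with $\|\nabla^2h_r\|\le C$.*

*Proof.* All blocks of the group are controlled at times $i$ and $k$. Let $j<k$ be a probe of round $r$ with $\tau_{jk}\ge1$. Let $\Delta_j$ be the norm of its part of $z_k-z_i$, and put $i'=\max\{i,j\}$.

By (16), $\tau_{jk}\le8W$ and $P_{jk}$ has at most one large factor. Take $p=\min\{m,\lceil\log_4\tau_{jk}\rceil\}$. If $p<m$, then $P^{(p)}_{jk}$ has no large factor. In all cases

$$\ell(P^{(p)}_{jk})\le8,\qquad\ell(P^{(p)}_{i'k})\ge\frac{\tau_{i'k}}{4\tau_{jk}},\qquad\omega_p^2\ge\tfrac12\gamma(\tau_{jk}).$$

Thus (13), (18) and Lemma 2.3 give

$$\Delta_j^2\ge c\,\xi_j^2\,\gamma(\tau_{jk})\,(\tau_{i'k}/\tau_{jk})^2. \tag{20}$$

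For $j>i$, this implies $\Delta_j^2\ge c\xi_j^2$. So all terms of (19) with $\tau_{jk}\ge1$ are accounted for.

At most one active index $l\in(i,k]$ has $\tau_{lk}<1$, and it remains to bound $\xi_l$. Suppose first that the maximum in (15) for $l$ is attained at a probe $j$. Then

$$\tau_{i'k}\ge d_l,\qquad 1\le\tau_{jk}\le2\tau_{jl},\qquad\gamma(d_l)\le\gamma(\tau_{jk})\tau_{jk}/d_l,$$

and (20) gives $\xi_l^2\le C\Delta_j^2$.

Suppose next that the maximum is attained at the first term, so that $\xi_l\le C\rho_rd_l/W$. The anchor $(q,r-q+1)$ of the group has amplitude $2^{-(r-q+1)}\rho_q=2^{r-q-1}\rho_r$. It is on at time $k$, because it can be switched off only if $q=r$, and then only at time $k_{r+2}$. Put

$$i'=\max\{i,k_q\},\qquad P=P_{k_qi'},\qquad G=P_{i'k}.$$

By (16), $PG$ has at most one large factor and $\ell(PG)\le4(r-q+2)$. Also $\ell(G)\ge d_l/W$. We apply Lemma 2.3 if $\ell(G)\le T_0$, and Lemma 2.4(i) otherwise. In both cases

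$$\Delta\ge c\,2^{r-q}\rho_r\cdot2^{-(r-q)}d_l/W\ge c\,\xi_l.$$

This proves (19), which is the first condition in (12) for the germs (17). The second condition is trivial, since the ports of the probes $j>i$ vanish at time $i$. □

**Lemma 2.8** *The vectors $z_k$ and $w_k$, $1\le k\le N$, satisfy (12) with an absolute constant $K$. Consequently $h_0$ exists, with $\|\nabla^2h_0\|\le C$.*

*Proof.* Let $i<k$, with $k_r\le i<k_{r+1}$ and $k_{r'}\le k<k_{r'+1}$. Note that $r\ge1$. Put $\Delta=\|z_k-z_i\|$. We may assume that some number in $(r,r']$ is marked, since otherwise $w_k=w_i$.

Call $q$ *retired* if its anchors are on at time $i$ and off at time $k$. In that case $q\in\{r-1,r\}$ and $\rho_q=\rho_r$. Moreover, all anchors $(q,s)$ are controlled at time $i$, and $P_{k_qi}$ has at most one large factor and satisfies $\ell(P_{k_qi})\le8$.

Among the numbers $q>r$ whose anchors are on at time $k$, at most two share any given value of $\rho_q$. Their ports vanish at time $i$. Summing a geometric series, and using (8) and (13), we obtain

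$$\|w_k-w_i\|\le C\rho_r,\qquad|(w_k-w_i)^Tz_i|\le C\rho_r^2\sum_{q\text{ retired}}M(P_{k_qi})^{3/2}.$$

It therefore suffices to prove

$$\Delta\ge c\rho_r, \tag{21}$$

$$\Delta^2\ge c\rho_r^2M(P_{k_qi})^{3/2}\quad\text{for each retired }q. \tag{22}$$

*Case 1: $r'\ge r+2+T_0$.* Let $q$ be the last marked number below $r$. Its anchors are on at time $i$. The polynomial $P=P_{k_qi}$ has at most one large factor, and

$$1\le\ell(P)\le4(r-q+1),\qquad\rho_q\ge4^{r-q-1}\rho_r.$$

Consider the anchor $(q,0)$. If it is on at time $k$, apply Lemma 2.4(ii) with $G=P_{ik}$. If $q$ is retired, apply Lemma 2.4(iii) with $R=P_{k_qk_{q+2}}$ and $G=P_{k_{q+2}k}$. In both cases $\Delta\ge c\rho_qM_*(P)\ge c\rho_r$, which is (21).

Now let $q$ be any retired number and $P=P_{k_qi}$. If $\max\{\ell(P),|\beta(P)|\}<1$, then $M(P)\le e^2$ and (22) follows from (21). Otherwise Lemma 2.4(iii) gives $\Delta\ge c\rho_rM(P)$, which implies (22).

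*Case 2: $r'<r+2+T_0$.* Here $\rho_{r'}\ge c\rho_r$ and $\ell(P_{ik})\le4(T_0+2)$. Let $q$ be the last marked number in $(r,r']$. If $q<r'$, then $\ell(P_{k_qk})\ge1$, and Lemma 2.3 with $P=1$, applied to the anchor $(q,0)$, gives $\Delta\ge c\rho_q$. If $q=r'$, then Lemma 2.7 for round $q-1$ gives $\Delta\ge c\xi_{k_q}\ge c\rho_q$. This proves (21).

Now let $q$ be retired. Consider the anchors $(q,0),(q+2,0),\dots$, up to the first one that is on at time $k$. They are boundedly many and all have amplitude $\rho_r$. By (18), their polynomials sum to $\rho_rP_{k_qk}$ at time $k$ and to $\rho_rP_{k_qi}$ at time $i$. Put $\theta=\tau_{ik}/W$ and $M=M(P_{k_qi})$. The triangle inequality and Lemma 2.3 give

$$\Delta\ge c\rho_r[P_{k_qk}-P_{k_qi}]\ge c\rho_r\min\{\theta,1\}M.$$

If $\theta\ge1$, this implies (22). If $\theta<1$, then $i<k_{q+2}\le k<k_{q+3}$. Since $q+2$ is marked, Lemma 2.7 for round $q+1$ gives

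$$\Delta\ge c\,\xi_{k_{q+2}}\ge c\rho_r(W/d_{k_{q+2}})^3\ge c\rho_r\theta^{-3}.$$

Combining the two bounds, $\Delta^2\ge c\rho_r^2(\theta M)^{3/2}(\theta^{-3})^{1/2}=c\rho_r^2M^{3/2}$. □

**Theorem 2.9** *There are absolute constants $\kappa_0,c,C>0$ with the following property. Let $\kappa=L/\mu\ge\kappa_0$ and $N\ge1$, and let any deterministic stepsize rule without trial points be given. Then there are $f\in\mathcal K(\mu,L)$, in dimension $O(N^3+N^2\log\kappa)$, and a point $x_1$ with $g_1\ne0$, such that method (2) satisfies*

$$\|g_k\|\ge c\,\exp(-Ck/\kappa^2)\,\|g_1\|,\qquad1\le k\le N.$$

*Proof.* The groups are disjoint, so Lemmas 2.7 and 2.8 give $\|\nabla^2h\|\le C$. By (11) and (14), the constructed function satisfies

$$\|\nabla^2f\|\le C_1,\qquad\|(\nabla^2f)^{-1}\|\le C_12^m,$$

where $C_1$ does not depend on $m$, $N$ or the rule. It has the prescribed germs at $x_1,\dots,x_N$. Since the rule is deterministic, running it on $f$ reproduces these points.

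Let $k_r\le k<k_{r+1}$, and let $q$ be the last marked number not exceeding $r$. The anchor $(q,0)$ is on at time $k$. The polynomial $P_{k_qk}$ has no large factor and satisfies $\ell(P_{k_qk})\le4(r-q+1)$, while $\rho_q=4^{r-q}\rho_r$. By (8) and (18),

$$\|g_k\|\ge\rho_q\sqrt{2\lambda_m}\,\|P_{k_qk}\|_{L^2(E)}\ge c\sqrt{\lambda_m}\,\rho_r.$$

At time 1 only the anchors $(0,s)$ carry a gradient, so $0<\|g_1\|\le C\sqrt{\lambda_m}$. Lemma 2.6 gives $\rho_r\ge4^{-1-k/W}$. Therefore

$$\|g_k\|\ge c\,4^{-k/W}\|g_1\|.$$

Finally, let $\kappa_0=2C_1^2$, and let $m$ be the largest integer with $C_1^22^m\le\kappa$. Then $(L/C_1)f\in\mathcal K(\mu,L)$ and $W\ge\kappa^2/(4C_1^4)$. Running the given rule on $(L/C_1)f$ is the same as running a rescaled rule on $f$. We apply the construction to that rescaled rule. □

## 3 Solving the Hard Systems

### 3.1 Two Upper Bounds

We first check that Theorem 2.9 cannot be improved. The method below is the alternating descent–ascent iteration studied in [12]. We claim no novelty for its convergence, and include a short proof to make the comparison self-contained.

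**Proposition 3.1** *Let $f\in\mathcal S(\mu,L)$ and $\alpha_k=(-1)^k/(2L)$. Then*

$$\|g_{k+1}\|^2\le3\Big(1-\frac1{12\kappa^2}\Big)^k\|g_1\|^2.$$

*Proof.* Let $\eta=1/(2L)$ and

$$\Psi_k=(-1)^k\big(f(x_k)-f(x_{k+1})\big)-\tfrac\eta2\|g_k\|^2.$$

Taylor's formula gives $\frac\eta4\|g_k\|^2\le\Psi_k\le\frac{3\eta}4\|g_k\|^2$. Since $x_{k+2}-x_k=(-1)^k\eta y_k$, it also gives

$$\Psi_{k+1}-\Psi_k=(-1)^k\big(f(x_{k+2})-f(x_k)\big)-\eta g_k^Ty_k-\tfrac\eta2\|y_k\|^2\le-\tfrac\eta4\|y_k\|^2.$$

By (4), $\|y_k\|\ge\mu\eta\|g_k\|$. Hence $\Psi_{k+1}\le(1-\mu^2\eta^2/3)\Psi_k$. □

**Corollary 3.2** *Let $\kappa\ge\kappa_0$ and $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is an absolute constant. Consider the number of iterations needed to reach $\|g_k\|\le\varepsilon\|g_1\|$, in the worst case over functions, dimensions and starting points. For the best deterministic stepsize rule without trial points, it is $\Theta(\kappa^2\log(1/\varepsilon))$ on both $\mathcal S(\mu,L)$ and $\mathcal K(\mu,L)$.*

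Methods that may leave the gradient direction behave quite differently on $\mathcal K(\mu,L)$.

**Proposition 3.3** *Let $f\in\mathcal K(\mu,L)$. From any starting point, Newton's method finds the solution in two steps. If the two linear systems are solved by MINRES, then for $0<\varepsilon\le1/2$ the residual is reduced by the factor $\varepsilon$ with two gradient evaluations and $O(\kappa\log(\kappa/\varepsilon))$ Hessian–vector products.*

*Proof.* Write $J_k=\nabla^2f(x_k)$, and let $J_ks_k=-g_k+r_k$ for $k=1,2$. By (11), $BJ_k^{-1}=BA^{-1}$ and $Bx_{k+1}=BA^{-1}r_k$. Hence $Bs_2=BJ_2^{-1}(r_2-r_1)$.

Let $\bar J$ be the mean Hessian on the segment from $x_2$ to $x_3$. Since $\bar J-J_2$ has the form $B^TXB$,

$$g_3=r_2+(\bar J-J_2)s_2=r_2+(\bar J-J_2)J_2^{-1}(r_2-r_1).$$

So $\|g_3\|\le\|r_2\|+2\kappa\|r_2-r_1\|$, and exact solves give $g_3=0$.

For inexact solves it suffices that $\|r_k\|\le\varepsilon\|g_1\|/(5\kappa)$ for $k=1,2$. We then have $\|g_2\|\le(1+2\kappa)\|g_1\|$. MINRES does at least as well as the Chebyshev stepsizes of Section 1, which gives the stated count. □

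### 3.2 Some Discussions

Theorem 2.9 limits what a search for better stepsizes, as proposed in [5], can achieve beyond linear systems. On linear systems, good stepsizes save a factor of order $\kappa$. On $\mathcal S(\mu,L)$, no deterministic rule without trial points saves more than a constant factor in the worst case. By Proposition 3.3, a change of search direction recovers the linear complexity on the very same hard systems, up to an additive $O(\kappa\log\kappa)$.

The theorem has three restrictions.

1. The hard function depends on the rule and on $N$, and its dimension grows with $N$. The theorem says nothing about the asymptotic rate on one fixed system.
2. The proof uses the fact that all evaluated points lie on a single gradient trajectory. It does not cover randomized rules, momentum, or line searches that reject trial points. In particular, it applies to the spectral stepsizes used in [8], but not to the full algorithm there.
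3. The constants are far from practical, and those of Lemma 2.3 come from a compactness argument. There is no conflict with the good numerical behavior reported in [5].

## 4 Concluding Remarks

We have determined the order of the best worst-case complexity of the gradient method on uniformly nonsingular symmetric systems of unrestricted dimension. For deterministic stepsize rules without trial points, large $\kappa$ and small $\varepsilon$, it is $\Theta(\kappa^2\log(1/\varepsilon))$. The corresponding order for linear systems is $\kappa\log(1/\varepsilon)$. The lower bound holds for adaptive stepsizes of either sign and any size, and already on systems that two Newton steps solve.

Our construction does not settle whether the same bound holds in a fixed dimension. Nor does it settle whether randomization or a line search lets method (2) do better on $\mathcal K(\mu,L)$.
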